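# An Exact Fixed Time Criterion for the Liu–Ma Adaptive Intermittent Quantized Controller with Small Analytic Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Ma proposed an adaptive, quantized and aperiodically intermittent controller for the finite time stability of systems whose delay bound is less than the shortest control span. This brief asks when the settling time of that same controller is bounded over all continuous initial functions. For their linear model, with real analytic delays bounded away from zero, we give a necessary and sufficient condition. The quantizer must be sector bounded at large amplitudes, and the map $t\mapsto t-\tau(t)$ must have no *hidden chain*, an infinite backward orbit whose critical orders satisfy an explicit series inequality. The condition involves neither the system coefficients nor the adaptation rates. For example, with a logarithmic quantizer and $\tau(t)=0.4+0.1\sin\omega t$, the settling time is bounded except at a nonempty discrete set of frequencies. With a sector bounded quantizer, the settling time from initial norm $M$ is always $O(\ln\ln M)$, and a sinusoidal delay attains this order. An application to the synchronization of neural networks is included.

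**Index Terms:** Adaptive control, aperiodically intermittent control, fixed time, quantized control, time-varying delay.

## I. Introduction

Finite time stability (FnTSta, [1]) allows the settling time to grow with the initial error, while fixed time stability (FxTSta, [2]) requires one bound for all initial errors. Both are delicate for delayed systems, since a whole segment of the trajectory has to vanish [3]. Razumikhin-type sufficient conditions for FxTSta were given in [4]. Fixed time controllers for input or measurement delays were constructed in [5], [6].

**Temporal control.** Under aperiodically intermittent control (AIC, [7]), the actuator works only during irregularly placed time spans. Adaptive AIC was applied to finite time synchronization with delays in [8], and an intermittent adjustment strategy to fixed time synchronization in [9].

**Spatial control.** Quantized control (QC) is usually based on the logarithmic quantizer and its sector bound [10]. A sufficient condition for fixed time synchronization of delayed neural networks (NNs) under intermittent QC appears in [11].

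Liu and Ma [12] combined AIC with a more general quantizer. Their controller has a linear term, a sign term and two adaptive gains. They studied FnTSta by the two-phases-method (2PM, see also [13]), which treats large and small errors separately, and left FxTSta for future work. The fixed time results above are sufficient conditions or new designs. **We ask instead: when is the controller of [12], with nothing added, already a fixed time controller?**

The linear gain in [12] integrates the quantized error, so it responds to the area of a pulse and not to its height. The settling time is therefore unbounded if tall pulses of negligible area can pass through the delay arbitrarily many times. We determine when this happens.

Throughout, the delay bound is less than the shortest control span, as in [12]. The contributions are as follows.

**(1) An exact criterion for FxTSta is obtained** for the linear model of [12] with analytic delays bounded away from zero (Theorem 2). It shows that FxTSta can be lost at isolated frequencies of a sinusoidal delay, or through arbitrarily short rest spans. We know of no earlier result that ties the settling time of an adaptive loop to the critical points of $t-\tau(t)$.

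**(2) The worst possible growth of the settling time is determined.** For quantizers that are sector bounded at large amplitudes, it is of order $\ln\ln M$ (Theorems 1 and 3). FnTSta itself needs neither the sector bound nor the lower bounds on the adaptive parameters used in [12].

**(3) Fixed time synchronization is proved** for such quantizers and globally Lipschitz NNs whose delays have derivative less than one on an initial interval (Theorem 4).

Several ideas are borrowed. The alternative "either the gain becomes large or the error is small in integral" is classical in high-gain adaptation [14]. Orbits of $t-\tau(t)$ have been used to study derivative jumps [15], analyticity [16] and Lyapunov spectra [17]. Our treatment of coarse quantizers is suggested by the degeneracy of Sobolev spaces with exponent below one [18], and it uses the iterated convolutions of [19, Sec. 1.3].

Section II fixes the model. Section III contains the stability theory, and Section IV applies it to NNs. Examples are worked out in Section V, and Section VI concludes.

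## II. Preliminaries

We write $\|\cdot\|$ for the $\infty$-norm. The segment of $e$ on $[t-\tau^\bullet,t]$ is $e_t$, and $\|e_t\|$ is its supremum norm.

**Definition 1** ([12]). Let $\pi_j>\pi_{j+1}>0$ and $\gamma_j\in(0,1)$, $j\in\mathbb Z$, be such that the consecutive cells $\big(\frac{\pi_j}{1+\gamma_j},\frac{\pi_j}{1-\gamma_j}\big]$ partition $(0,\infty)$. The quantizer $q$ is the odd function that equals $\pi_j$ on the $j$-th cell.

The cell endpoints are called *thresholds*. They accumulate at $0$ and at $\infty$. The function $q$ is nondecreasing, and its right limit $q^+$ satisfies

$$q(\xi)\le q^+(\xi)\le 2\xi\quad(\xi\ge0),\qquad q^+(\ell)\ge \ell\quad\text{at each threshold }\ell. \tag{1}$$

We do not assume a sector bound. Its large-amplitude part is the condition

$$\sup_{j\le0}\gamma_j<1. \tag{Q}$$

If (Q) holds, there is $\kappa>0$ with $q(\xi)\ge\kappa\xi$ for $\xi\ge1$. If it fails, $\liminf_{\xi\to\infty}q(\xi)/\xi=0$.

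**Definition 2.** An AIC schedule is a sequence $0=t_0<t_1<\cdots$, with control time spans (CTS) $[t_{2k},t_{2k+1}]$ and rest time spans (RTS) $(t_{2k+1},t_{2k+2})$. The union of the CTS is $\mathcal C$, and $\mathcal C_T=\mathcal C\cap[0,T]$.

**Assumption 1** (in force throughout). For all $k$,

$$t_{2k+1}-t_{2k}\ge\underline\theta>\tau^\bullet,\qquad t_{2k+2}-t_{2k}\le\overline\theta. \tag{2}$$

We consider systems in $\mathbb R^n$ of the form

$$\dot e(t)=F(t,e_t)+u(t),\qquad \|F(t,e_t)\|\le L\|e_t\|, \tag{3}$$

where $F$ is measurable in $t$ and continuous in $e_t$. The main case is the model of [12],

$$\dot e_i(t)=\alpha_1e_i(t)+\alpha_2e_i(t-\tau_i(t))+u_i(t), \tag{4}$$

where we allow any $\alpha_1\in\mathbb R$ and $\alpha_2\ne0$. On $\mathcal C$, the adaptive controller of [12] is

$$\begin{aligned}
u_i&=-\operatorname{sgn}(q(e_i))\big(\alpha_3|q(e_i)|+\alpha_4\big),\\
\dot\alpha_3&=\begin{cases}\mu_1\mathrm e^{\eta t}\|q(e(t))\|,&\|e_t\|>1,\\ \mu_2\|q(e(t))\|,&\|e_t\|\le1,\end{cases}\qquad
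\dot\alpha_4=\begin{cases}\mu_3,&0<\|e_t\|\le1,\\0,&\text{otherwise.}\end{cases}
\end{aligned} \tag{5}$$

On each RTS, $u=0$ and the gains are held. The numbers $\mu_1,\mu_2,\mu_3>0$ and $\eta,\alpha_3(0),\alpha_4(0)\ge0$ are arbitrary but fixed.

Solutions are those of the convexified differential inclusion, which exist by standard theory [20]. Put $\underline\mu=\min(\mu_1,\mu_2)$ and $\overline\mu=\max(\mu_1,\mu_2)$. We use only the following properties, valid almost everywhere on $\mathcal C$:

$$\begin{gathered}
e_iu_i\le0,\qquad |u_i|\le\alpha_3q^+(|e_i|)+\alpha_4,\\
|u_i|\ge\alpha_3q(|e_i|)+\alpha_4\quad\text{if }e_i\ne0,\\
\underline\mu\, q(\|e\|)\le\dot\alpha_3\le\overline\mu\,\mathrm e^{\eta t}q^+(\|e\|),\\
0\le\dot\alpha_4\le\mu_3,\qquad \dot\alpha_4=\mu_3\quad\text{if }0<\|e_t\|<1.
\end{gathered} \tag{6}$$

If a function $\Delta$ satisfies $\frac{d}{dt}|\Delta_i|\le L\|\Delta_t\|+b(t)$ for all $i$, with $b\ge0$, then Gronwall's inequality gives

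$$\|\Delta_t\|\le \mathrm e^{L(t-s)}\Big(\|\Delta_s\|+\int_s^tb\Big),\qquad t\ge s. \tag{7}$$

This applies to $e$ with $b=0$. Hence solutions are global, and $e$ stays zero once $e_t=0$.

**Definition 3.** The settling time of a solution is the least $T\ge0$ with $e=0$ on $[T,\infty)$. Let $S(M)$ be its supremum over all solutions with a continuous initial function of norm at most $M$. The loop has FnTSta if $e=0$ is Lyapunov stable and all settling times are finite. It has FxTSta if, in addition, $\sup_MS(M)<\infty$.

Below, $C$ and $c$ are positive constants that do not depend on the solution or on $k$. We put

$$E_k=\|e_{t_{2k}}\|,\quad A_k=1+\alpha_3(t_{2k}),\quad \Lambda=\mathrm e^{L\overline\theta},\quad \delta=\underline\theta-\tau^\bullet,\quad K=L\Lambda+1/\delta.$$

By (7), $\|e_t\|\le\Lambda E_k$ on the $k$-th window $[t_{2k},t_{2k+2}]$.

**Lemma 1.** Solutions of (3), (5) have the following properties.

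(i) If $\xi\ge0$ and $\alpha_3(t_{2k})q^+(\xi)+\alpha_4(t_{2k})\ge KE_k$, then $E_{k+1}\le\Lambda\xi$.

(ii) For each $\rho>0$ there is $c>0$ such that $E_k\ge\rho$ implies

$$A_{k+1}^2-A_k^2\ge c\,\frac{E_{k+1}}{E_k}\,q\Big(\frac{E_{k+1}}{2\Lambda}\Big). \tag{8}$$

*Proof.* (i) Wherever $|e_i|>\xi$ in the $k$-th CTS,

$$\tfrac d{dt}|e_i|\le L\Lambda E_k-KE_k=-E_k/\delta.$$

So $\|e\|\le\xi$ on $[t_{2k}+\delta,t_{2k+1}]$, an interval of length at least $\tau^\bullet$. Now apply (7).

(ii) We may assume $E_{k+1}>0$. Then (i) with $\xi=0$ gives $\alpha_4(t_{2k})<KE_k$. Hence, on the CTS,

$$\|\dot e\|\le (L\Lambda+2\Lambda A_{k+1}+K)E_k+\mu_3\overline\theta\le CA_{k+1}E_k.$$

By (7), $\|e\|\ge E_{k+1}/\Lambda$ somewhere in $[t_{2k+1}-\tau^\bullet,t_{2k+1}]$. Since $E_{k+1}\le\Lambda E_k$, it follows that $\|e\|\ge E_{k+1}/(2\Lambda)$ on a subinterval of the CTS of length at least $cE_{k+1}/(A_{k+1}E_k)$. Integrate the lower bound for $\dot\alpha_3$ over this subinterval and multiply by $A_{k+1}+A_k$. ∎

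## III. FxTSta under AIC and QC Using 2PM

### A. A settling time bound for all small delays

**Theorem 1.** For every quantizer in Definition 1, the loop (3), (5) has FnTSta. More precisely, for each $R$ there is an integer $N(R)$, depending on $F$ only through $L$, such that $E_k\le R$ implies $E_{k+N(R)}=0$. If (Q) holds, then $S(M)=O(\ln\ln M)$ as $M\to\infty$.

*Proof.* Let $\rho=\min\{1/(2\Lambda),\ \mu_3\underline\theta/(K\Lambda)\}$, and assume $R\ge\rho$.

**Phase I: from $R$ to $\rho$.** Suppose that $E_k\le R$ and that $E_k,\dots,E_{k+N}$ all exceed $\rho$. Summing (8) and using the arithmetic–geometric mean inequality, we obtain

$$A_{k+m}^2\ge c\,m\,(E_{k+m}/E_k)^{1/m}\ge c\,m\rho/R,\qquad 1\le m\le N.$$

Choose $m_1$ for which this bound gives $\alpha_3\ge K\Lambda$. Choose thresholds $\ell\ge\Lambda^{m_1}R$ and $\ell'\le\rho/\Lambda$. Finally, choose $m_2\ge m_1$ for which the bound gives $\alpha_3\ge K\Lambda\ell/\ell'$. These choices do not depend on $k$ or on the solution.

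Suppose $N>m_2$. We have $E_{k+m_1}\le\ell$, so Lemma 1(i) with $\xi=\ell$ gives $E_{k+m}\le\Lambda\ell$ for all $m\ge m_1$, by induction. Lemma 1(i) with $\xi=\ell'$ then gives $E_{k+m_2+1}\le\rho$, a contradiction. Thus the level $\rho$ is reached within $m_2+1$ windows.

**Phase II: from $\rho$ to $0$.** If $E_k\le\rho$, then $\|e_t\|<1$ on the $k$-th window. Unless $E_{k+1}=0$, (6) yields

$$\alpha_4(t_{2k+2})\ge\mu_3\underline\theta\ge KE_{k+1}.$$

In both cases $E_{k+2}=0$, by Lemma 1(i). In particular, $E_0\le\rho$ implies $\|e_t\|\le\Lambda^2E_0$ for all $t$, which is Lyapunov stability.

Now assume (Q). If $A_k\ge2$, use Lemma 1(i) with $\xi=\max\{1,KE_k/(\kappa\alpha_3(t_{2k}))\}$. Otherwise use $E_{k+1}\le\Lambda E_k$. In both cases,

$$E_{k+1}\le C(1+E_k/A_k). \tag{9}$$

If $E_{k+1}\ge2\Lambda$, then $E_k\ge2$, and (8) gives $A_{k+1}^2\ge cE_{k+1}^2/E_k$. So we always have $E_{k+1}\le C(1+A_{k+1}\sqrt{E_k})$. Inserting this into (9) at index $k+1$ gives

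$$E_{k+2}\le C\big(1+\sqrt{E_k}\big).$$

Hence $E_k$ falls below a fixed constant after $O(\ln\ln M)$ windows, and the first part applies. ∎

### B. Reduction to the uncontrolled system

In this subsection $F$ is linear in $e_t$. A solution of $\dot z=F(t,z_t)$ is called *free*. Consider the observability condition

$$\exists\,T,C_O:\qquad\|z_T\|\le C_O\int_{\mathcal C_T}\|z(t)\|\,dt\quad\text{for all free solutions }z. \tag{O}$$

By (7), it remains true, with another constant, when $T$ is increased.

**Lemma 2.** Conditions (Q) and (O) imply FxTSta, with a settling time bound that depends on $F$ only through $L$, $T$ and $C_O$.

*Proof.* Let $A=1+\alpha_3(T)$. By (Q), (1) and (6),

$$\int_{\mathcal C_T}\|e\|\le T+\frac{A}{\kappa\underline\mu}\le CA,\qquad \int_0^T\|u\|\le CA^2.$$

Let $z$ be the free solution with the same initial function. By (7), $\|e-z\|\le CA^2$ up to time $T$. Then (O) gives $\|z_T\|\le CA^2$, and so $\|e_T\|\le CA^2$.

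For the first $k$ with $t_{2k}\ge T$, we get $E_k\le CA_k^2$. Two applications of (9) give $E_{k+1}\le CA_k$ and $E_{k+2}\le C$. Theorem 1 completes the proof. ∎

The next lemma says that the controller cannot remove a free solution that it hardly sees.

**Lemma 3.** For every quantizer there is $C_1>0$ with the following property. Let $T\ge1$ and $B=\mathrm e^{C_1T}$. If a free solution satisfies

$$\int_{\mathcal C_T}q(2\|z\|)\,dt\le 1/B,$$

then every closed loop solution with the same initial function satisfies $\|e-z\|\le B$ on $[0,T]$. In particular, its settling time exceeds every $t\in[0,T]$ with $\|z(t)\|>B$.

*Proof.* Let $\epsilon\le1$ be the integral, let $\Delta=e-z$, and let $R=\max_{[0,T]}\|\Delta\|$. Since $e_iu_i\le0$, the inequality $\Delta_iu_i>0$ forces $|e_i|<|z_i|$. Hence $\operatorname{sgn}(\Delta_i)u_i\le\alpha_3q(2\|z\|)+\alpha_4$ on $\mathcal C$, and (7) gives

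$$R\le \mathrm e^{LT}\big(\alpha_3(T)\epsilon+T(\alpha_4(0)+\mu_3T)\big).$$

Considering the cases $R<\|z\|$ and $R\ge\|z\|$, we find $q^+(\|e\|)\le q(2\|z\|)+4R$. Therefore

$$\alpha_3(T)\le\alpha_3(0)+\overline\mu\,\mathrm e^{\eta T}(\epsilon+4TR).$$

For suitable $C_1$, the two estimates give $R\le\frac B2(1+\epsilon R)\le\frac B2+\frac R2$. ∎

### C. The exact criterion for analytic delays

**Assumption 2.** Each delay in (4) is real analytic on a neighborhood of $[0,\infty)$, and $0<\tau_\bullet\le\tau_i(t)\le\tau^\bullet$.

Fix one such delay and put $h(t)=t-\tau(t)$. A *germ* $v$ is a base point $\bar v$ together with a side, left or right. It lies in a set if all sufficiently short open intervals on that side of $\bar v$ do. Germs lying in $(-\tau^\bullet,0)$ are *roots*, and germs lying in $\mathcal C$ are *controlled*.

The map $h$ is analytic and nonconstant. It therefore sends each germ $v$ lying in $(0,\infty)$ onto a germ $h(v)$, called its *parent*. Let $d_v\ge1$ be the order of the zero of $h(t)-h(\bar v)$ at $\bar v$. Thus $d_v\ge2$ exactly when $\dot\tau(\bar v)=1$.

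Each germ reaches a root after finitely many steps, and their number $n_v$ is its *depth*. So the germs form one tree for each root. We need three facts.

- Each germ has finitely many children. Each non-root has at least one, because $h(0)<0$ and $h(t)\to\infty$.
- Germs of depth one are controlled, because $\tau^\bullet<t_1$.
- Each non-root has a controlled descendant, because steps of length in $[\tau_\bullet,\tau^\bullet]$ cannot jump over the interior of a CTS.

Put $D_o=1$ and $s_o=0$ at each root $o$, and define

$$D_v=d_vD_{h(v)},\qquad s_v=s_{h(v)}+\frac1{D_v},\qquad r_v=s_v+\frac1{D_v}. \tag{10}$$

Informally, a pulse of height $1$ and width $\epsilon$ at the root reappears at $v$ with height $\epsilon^{s_v}$ and area $\epsilon^{r_v}$.

**Definition 4.** An infinite branch $w_0,w_1,\dots$, with $w_0$ a root and $h(w_m)=w_{m-1}$, is a *hidden chain* if

$$\sum_{m=1}^\infty\frac1{d_{w_1}\cdots d_{w_m}}\le r_v\quad\text{for every controlled germ $v$ in the tree of }w_0. \tag{11}$$

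**Remark 1.** For $v=w_m$, (11) reads

$$\frac1{d_{w_{m+1}}}+\frac1{d_{w_{m+1}}d_{w_{m+2}}}+\cdots\le1\quad\text{whenever $w_m$ is controlled}. \tag{12}$$

If $\dot\tau\le1$, the trees do not branch, and (12) is equivalent to (11). If $\dot\tau<1$, the series diverges and there is no hidden chain.

**Theorem 2.** Under Assumptions 1 and 2, the loop (4), (5) has FxTSta if and only if (Q) holds and none of the delays $\tau_i$ has a hidden chain.

*Proof.* The free system is decoupled, so we study one component. In the counterexamples, the other components start from zero. For a free solution $z$, the function $y=\mathrm e^{-\alpha_1t}z$ satisfies

$$\dot y(t)=\beta(t)y(h(t)),\qquad\beta(t)=\alpha_2\mathrm e^{-\alpha_1\tau(t)}\ne0. \tag{13}$$

We first put a common coordinate on each tree. Parametrize its root $o$ by $p_o(x)=\bar o\pm\mathrm e^{-x}$, according to its side. For $v$ in the tree, let $p_v(x)$ be the point of the germ $v$ with $h^{n_v}(p_v(x))=p_o(x)$. Since $h^{n_v}$ has order $D_v$ at $\bar v$, the function $p_v$ is analytic in $\mathrm e^{-x/D_v}$, with nonzero derivative at $0$. Thus $|p_v'|$ is comparable to $\mathrm e^{-x/D_v}$, and for non-roots $Y_v=y\circ p_v$ satisfies

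$$Y_v'(x)=\mathrm e^{-x/D_v}G_v(x)\,Y_{h(v)}(x),\qquad x\ge x_0. \tag{14}$$

Here $G_v$ is analytic in $\mathrm e^{-x/D_v}$ and nonzero at $0$. So $G_v$ has a nonzero limit at infinity, and $G_v$, $1/G_v$ and each of their derivatives are bounded.

Only finitely many germs are used at a time. We take a common $x_0\ge0$ so large that the intervals $p_v([x_0,\infty))$ are disjoint, have length less than one, and each lie in $\mathcal C$ or in its complement.

**Step 1: without hidden chains, (O) holds.** Call $w$ *exposed* if its tree contains a controlled germ $v^*$ with $n_{v^*}<n_w$ and $r_{v^*}\le s_w$. Descendants of exposed germs are exposed.

A germ $w$ of depth two with $d_w=1$ is exposed by its parent. As $h$ has finitely many critical points in $[0,2\tau^\bullet]$, only finitely many germs of depth two are unexposed. If there were unexposed germs of arbitrarily large depth, König's lemma would give an infinite branch of them. Along it, $s_{w_m}<r_v$ for every controlled $v$ in the tree and all $m>n_v$, so it would be a hidden chain. Consequently, for some $T_0$, every germ based in $[T_0-\tau^\bullet,T_0]$ is exposed.

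Fix such a germ $w$, a corresponding $v^*$, and a controlled descendant $v^{**}$ of $w$. We use only $v^*$, $v^{**}$ and their ancestors. Take $T$ larger than all their base points plus one, and put $\mathcal O=\int_{\mathcal C_T}|y|$. For $\psi\in C_c^\infty(x_0,\infty)$, let

$$|\psi|_{\lambda,m}=\max_{0\le j\le m}\ \sup_x\ \mathrm e^{\lambda x}|\psi^{(j)}(x)|.$$

Let $P(v,\lambda,m)$ be the statement that, for some $C$,

$$\Big|\int\psi Y_v\,dx\Big|\le C\,|\psi|_{\lambda,m}\,\mathcal O\quad\text{for all $\psi$ and all solutions of (13).}$$

It remains true when $\lambda$ or $m$ is increased. For controlled $v$, the substitution $t=p_v(x)$ gives $P(v,1/D_v,0)$.

By (14) and integration by parts,

$$\int\psi Y_{h(v)}=-\int\big(\mathrm e^{x/D_v}\psi/G_v\big)'\,Y_v.$$

Hence

$$P(v,\lambda,m)\ \Longrightarrow\ P\big(h(v),\lambda+1/D_v,m+1\big). \tag{15}$$

Fix $\chi\in C_c^\infty(x_0,\infty)$ with $\chi\ge0$ and $\int\chi=1$. Iterating (15) from $v^{**}$ shows that

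$$\Big|\int\chi Y_v\Big|\le C\mathcal O\quad\text{for $v=w$ and all its ancestors.} \tag{16}$$

For the non-roots among these germs, (15) can be reversed when $\lambda>0$. Indeed, the function $\Psi(x)=\int_x^\infty\big(\psi-\chi\int\psi\big)$ belongs to $C_c^\infty(x_0,\infty)$, and

$$\Big|\int\psi\Big|+|\Psi|_{\lambda,m+1}\le C|\psi|_{\lambda,m}.$$

The reverse implication now follows from (16) and the identity

$$\int\psi Y_v=\Big(\int\psi\Big)\int\chi Y_v+\int\Psi\,\mathrm e^{-x/D_v}G_vY_{h(v)}.$$

Apply (15) along the path from $v^*$ to the root $o$. This gives $P(o,r_{v^*},n_{v^*})$, and hence $P(o,s_w,n_w-1)$. Apply the reverse implication along the path from $o$ to $h(w)$. At a germ $v$ of this path it gives $P(v,s_w-s_v,n_w-1-n_v)$, and $s_w-s_v>0$ as required. We arrive at $P(h(w),1/D_w,0)$.

Taking the supremum over $\psi$ gives $\int\mathrm e^{-x/D_w}|Y_{h(w)}|\le C\mathcal O$. By (14), $\int|Y_w'|\le C\mathcal O$. Together with (16), this yields $\sup|Y_w|\le C\mathcal O$.

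Every point of $[T_0-\tau^\bullet,T_0]$ therefore has a two-sided neighborhood on which $|y|\le C\mathcal O$, for some $C$ and $T$. A finite subcover and (7) give (O). With Lemma 2, this proves the "if" part.

**Step 2: a hidden chain excludes FxTSta.** Let $w=w_N$ be a germ of the chain, with $N\ge1$ and root $o$. By (11), $s_w<r_v$ for every controlled $v$ in the tree. Put $T=\bar w+1$, and let $\mathcal V$ be the finite set of non-roots of this tree based in $[0,T]$.

Let $J_v=p_v([X,X+1])$. For large $X$, compactness shows the following: if $v\in\mathcal V\cup\{o\}$, $t\in(0,T]$ and $h(t)\in J_v$, then $t\in J_{v'}$ for a child $v'\in\mathcal V$ of $v$.

Fix a subspace $W\subset C_c^\infty(0,1)$ of dimension $|\mathcal V|+1$. For $\Phi\in W$, set $Y_o(x)=\Phi(x-X)$ and solve (14) on $[X,X+1]$ with $Y_v(X)=0$. The conditions $Y_v(X+1)=0$, $v\in\mathcal V$, are linear in $\Phi$. So they hold for some $\Phi$, depending on $X$, with $\max|\Phi|=1$.

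Define $y=Y_v\circ p_v^{-1}$ on $J_v$ for $v\in\mathcal V\cup\{o\}$, and $y=0$ elsewhere. This function solves (13) up to time $T$. Induction on depth gives

$$\max|Y_v|\le C\mathrm e^{-s_vX},\qquad\int_{J_v}|y|\le C\mathrm e^{-r_vX},$$

with $C$ independent of $X$.

For a lower bound, put $U_v(\xi)=\mathrm e^{s_vX}Y_v(X+\xi)$. Then

$$U_v'(\xi)=\mathrm e^{-\xi/D_v}G_v(X+\xi)\,U_{h(v)}(\xi),\qquad U_v(0)=0.$$

As $X\to\infty$, the linear map $\Phi\mapsto U_w$ from $W$ to $C[0,1]$ converges in norm. Its limit is a composition of integrations with nonvanishing weights, which is injective. Since $W$ is finite dimensional, $\max|Y_w|\ge c\,\mathrm e^{-s_wX}$ for large $X$.

Choose $\sigma>s_w$ with $\sigma<r_v$ for all controlled $v\in\mathcal V$, and let $z=\mathrm e^{\sigma X}\mathrm e^{\alpha_1t}y$. As $X\to\infty$,

$$\int_{\mathcal C_T}q(2|z|)\le4\int_{\mathcal C_T}|z|\to0,\qquad\max_{J_w}|z|\to\infty.$$

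By Lemma 3, some settling time exceeds $\bar w-1$. Since $N$ is arbitrary, FxTSta fails.

**Step 3: failure of (Q) excludes FxTSta.** Let $w$ be any germ of depth $N\ge1$. Take $o$, $T$, $\mathcal V$ and $J_v$ as in Step 2, with $X$ large but now fixed. Write $g_v=\mathrm e^{-x/D_v}G_v$.

For $\Theta\in C^N(\mathbb R)$ supported in $[X,X+1]$, we build an approximate solution

$$\tilde Y_v=\sum_{j}\phi_{v,j}\Theta^{(j)}.$$

At the root, $\phi_{o,N}=1$ and all other coefficients vanish. For $v\in\mathcal V$, put $\phi_{v,j}=0$ when $j>N-n_v$, and

$$\phi_{v,j}=g_v\phi_{h(v),j+1}-\phi_{v,j+1}',\qquad j=N-n_v,\dots,0.$$

These coefficients are smooth and independent of $\Theta$. They give

$$\tilde Y_v'-g_v\tilde Y_{h(v)}=\big(\phi_{v,0}'-g_v\phi_{h(v),0}\big)\Theta.$$

Also $\tilde Y_w=\phi_{w,0}\Theta$, where $\phi_{w,0}$ is a product of the $g_v$ and does not vanish.

Assemble $\tilde y$ from the $\tilde Y_v$ as in Step 2, and put $a=\int|\Theta|$. Then $\tilde y$ solves (13) on $[0,T]$ up to a residual of $L^1$ norm at most $Ca$. By (7), the free solution $z$ with initial function $\mathrm e^{\alpha_1t}\tilde y$ satisfies $|z-\mathrm e^{\alpha_1t}\tilde y|\le Ca$ on $[0,T]$. Using (1) and the monotonicity of $q$, we obtain

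$$\begin{aligned}
\int_0^Tq(2|z|)&\le Ca+C\sum_{j<N}\int q\big(\lambda|\Theta^{(j)}|\big),\\
\max_{J_w}|z|&\ge c\max|\Theta|-Ca,
\end{aligned} \tag{17}$$

where $C$, $c$ and $\lambda>0$ are independent of $\Theta$.

Now let $H_b=b^{-1}\mathbf 1_{(0,b)}$. Given $a>0$, take

$$\Theta(X+\cdot)=a\,H_{b_0}*\cdots*H_{b_{N+1}},\qquad \tfrac1{N+2}\ge b_0\ge\dots\ge b_{N+1}>0.$$

This function is $C^N$, has integral $a$, and satisfies $\max\Theta\ge a/((N+2)b_0)$. Its $j$-th derivative is a signed sum of $2^j$ translates of

$$a(b_0\cdots b_{j-1})^{-1}H_{b_j}*\cdots*H_{b_{N+1}}.$$

Bounding the height of this sum and the measure of its support gives

$$\int q\big(\lambda|\Theta^{(j)}|\big)\le2^j(N+2)\,b_j\,q(m_j/b_j),\qquad m_j=\frac{\lambda2^ja}{b_0\cdots b_{j-1}}.$$

The number $m_j$ does not involve $b_j$, and $\liminf_{\xi\to\infty}q(\xi)/\xi=0$. So we can choose $b_0,b_1,\dots$ in turn such that $b_0\le a^2$ and $b_jq(m_j/b_j)\le a$.

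As $a\to0$, the integral in (17) tends to zero and the maximum tends to infinity. Lemma 3 again gives a settling time above $\bar w-1$, and $\bar w$ can be arbitrarily large. ∎

**Remark 2.** For any linear $F$, analytic or not, FxTSta is equivalent to (O) when (Q) holds. One direction is Lemma 2. For the other, take $T>1+\tau^\bullet+\sup_MS(M)$. Then Lemma 3, (1) and scaling give (O) with $C_O=4B^2$.

### D. Sharpness of the double logarithm

**Theorem 3.** Consider (4), (5) with $n=1$ and $\tau(t)=1+\frac{\sin2\pi t}{2\pi}$. For every quantizer, and every schedule satisfying (2) with $\tau^\bullet=1+\frac1{2\pi}$,

$$\liminf_{M\to\infty}\frac{S(M)}{\ln\ln M}\ge\frac1{\ln3}.$$

Under (Q), $S(M)$ is therefore of exact order $\ln\ln M$.

*Proof.* For integers $m$ we have $h(m+s)=m-1+h_0(s)$, where $h_0(s)=\frac{2\pi^2}3s^3+\cdots$. Böttcher's theorem [21, Thm. 9.1] states that an analytic map with a fixed point of local degree $d\ge2$ is locally analytically conjugate to $\zeta\mapsto\zeta^d$. Since $h_0$ is real with positive leading coefficient, there is a real analytic $\varsigma$ with $\varsigma(0)=0$, $\varsigma'(0)>0$ and $h_0(\varsigma(\zeta))=\varsigma(\zeta^3)$.

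With $Y_m(x)=y(m+\varsigma(-\mathrm e^{-x}))$, equation (13) becomes

$$Y_{m-1}(3x)=\mathrm e^x\Gamma(x)Y_m'(x). \tag{18}$$

Here $\Gamma$ is independent of $m$, and is bounded and holomorphic in a right half-plane. Cauchy's estimates give $|(\mathrm e^x\Gamma)^{(j)}|\le Cj!\,\mathrm e^x$ for large $x$. Constants below are independent of $N$ and $X$.

For large $X\ge2$, let $Y_N(X+\xi)=(4\xi(1-\xi))^{N+1}$ on $0\le\xi\le1$, and let $Y_N=0$ elsewhere. Its maximum is $1$, and its $C^N$ norm is at most $\mathrm e^{CN^2}$. Define $Y_{N-1},\dots,Y_0$ by (18), and put $y=0$ outside these pulses. As $h$ is injective, $y$ solves (13) up to time $N$, and $Y_0$ gives its initial function.

The function $Y_{N-j}$ is supported in $[3^jX,3^j(X+1)]$. Leibniz's rule gives

$$\|Y_{m-1}\|_{C^{m-1}}\le\exp\big(CN^2+3^{N-m}(X+1)\big)\,\|Y_m\|_{C^m}.$$

Therefore

$$\max|Y_{N-j}|\le\exp\big(CN^3+\tfrac12\,3^j(X+1)\big).$$

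This pulse occupies a time interval of length at most $C\exp(-3^jX)$. It follows that $\int_0^N|y|\le\exp(CN^3-X/4)$.

Let $B=\mathrm e^{C_1N}$ and $z=2B\,\mathrm e^{|\alpha_1|N}\mathrm e^{\alpha_1t}y$. Take $X=C_2N^3$ with $C_2$ large. Then Lemma 3 applies with $T=N$, and $|z|>B$ somewhere in $(N-1,N)$. The initial norm is at most $\exp(C3^NN^3)$. Hence $S(M)\ge N-1$ whenever $\ln M\ge C3^NN^3$, which proves the claim. ∎

## IV. Fixed Time Synchronization of Neural Networks with Delays

Let the master network be

$$\dot x_i=-d_ix_i+\sum_{j=1}^na_{ij}f_j(x_j(t))+\sum_{j=1}^nb_{ij}g_j\big(x_j(t-\tau_{ij}(t))\big)+I_i. \tag{19}$$

The slave $\hat x$ obeys the same equations with $u_i$ added, and $e=\hat x-x$.

**Theorem 4.** Let $f_j$ and $g_j$ be globally Lipschitz, not necessarily bounded. Let the delays be $C^1$, with $0\le\tau_{ij}\le\tau^\bullet$ everywhere and $\dot\tau_{ij}<1$ on $[0,t_1+\tau^\bullet]$. Under Assumption 1 and (Q), the controller (5) synchronizes the two networks within a time that is independent of both initial functions.

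*Proof.* Fix a master and a slave trajectory. Write each difference of activations as a difference quotient times the corresponding error. Then $e$ solves a linear system of the form (3), whose measurable coefficients are bounded independently of the trajectories. By Lemma 2, it suffices to verify (O) with uniform constants.

Let $z$ be a free solution of this linear system. Put $\mathcal O=\int_0^{t_1}\|z\|$ and $T=t_1+\tau^\bullet$. Choose $s\in[\tau^\bullet,t_1]$ with $\|z(s)\|\le\mathcal O/\delta$. On $[0,T]$, the functions $1-\dot\tau_{ij}$ have a positive lower bound. Changing variables in the delayed terms gives, for $s\le t\le T$,

$$\|z(t)\|\le\frac{\mathcal O}\delta+C\int_{s-\tau^\bullet}^t\|z\|\le C\mathcal O+C\int_s^t\|z\|.$$

Gronwall's inequality yields $\|z_T\|\le C\mathcal O$, which implies (O). ∎

## V. Examples

The conclusions below follow from the theorems and do not rely on simulation. We assume (Q) and Assumption 1.

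**Example 1 (resonant frequencies).** In (4), take $n=1$ and $\tau(t)=\tau_0+\varepsilon\sin\omega t$, with $0<\varepsilon<\tau_0$ and $\omega>0$. Put $\nu=\varepsilon\omega$. If $\nu<1$, FxTSta holds by Remark 1.

Let $\nu>1$. The critical points of $h$ are given by $\omega t\equiv\pm\varphi\pmod{2\pi}$, where $\varphi=\arccos(1/\nu)$. All of them have order two. Inequality (12) with $m=1$ then forces every $w_j$, $j\ge2$, of a hidden chain to be critical. So the circle map

$$\vartheta\mapsto\vartheta-\omega\tau_0-\nu\sin\vartheta$$

must have a cycle inside $\{\varphi,-\varphi\}$.

Conversely, such a cycle lifts to an infinite backward orbit of critical points. At each point, choose the side onto which the next point is folded. This gives a branch whose series in (11) equals $1$. Since all orders are at most two,

$$r_v-r_{h(v)}=2/D_v-1/D_{h(v)}\ge0.$$

Thus $r_v\ge r_o=1$ throughout the tree, and the branch is hidden.

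Hence, for $\nu>1$, **FxTSta fails exactly when** one of the following holds:

- $\omega\tau_0\pm\sqrt{\nu^2-1}\in2\pi\mathbb Z$ for at least one sign (a fixed point);
- $\omega\tau_0\pm\big(\sqrt{\nu^2-1}-2\varphi\big)\in2\pi\mathbb Z$ for both signs (a two-cycle).

For the family $0.4+0.1\sin\omega t$ used in [12], FxTSta therefore holds outside a discrete set of frequencies. That set contains

$$\omega=\tfrac23\big(8\pi-\sqrt{4\pi^2-15}\big)\approx13.457.$$

At this frequency, no admissible schedule and no choice of adaptive parameters gives FxTSta.

**Example 2 (the schedule can decide).** Let $\tau(t)=1+\frac1\pi\sin\pi t$. Then $h$ is increasing and $h(m)=m-1$ for integers $m$. Its order is three at even integers and one elsewhere, so only the two branches through the integers can be hidden.

At an odd integer, the series in (12) is

$$\tfrac13+\tfrac13+\tfrac19+\tfrac19+\cdots=1.$$

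At an even integer it exceeds $1$. The branch of right germs contains the controlled right germ at $0$, so it is not hidden. From the branch of left germs, **FxTSta fails exactly when every positive even integer is immediately preceded by rest time.**

For instance, it fails for $t_{2k}=2k$ and $t_{2k+1}=2k+2-\epsilon$, however small $\epsilon>0$ is. Moving a single RTS slightly earlier restores FxTSta.

**Example 3 (the network of [12]).** The three-neuron example in [12] has $\dot\tau_{ij}\le0.9$, $\tau^\bullet=0.5<\underline\theta=0.7$ and $\gamma_j\le5/19$. Its adaptive simulation uses $\eta=0.2$, while the hypothesis of [12, Thm. 4] requires $\eta$ above about $156$. Theorem 4 covers the simulated parameters and shows that the synchronization takes place in fixed time.

## VI. Conclusion

For the linear model of [12] with small analytic delays bounded away from zero, the adaptive controller has FxTSta exactly when the quantizer satisfies (Q) and no delay has a hidden chain. Under (Q), the settling time grows at most like $\ln\ln M$, and this order occurs. The slowly settling solutions start from tall, narrow pulses, so the criterion concerns the full space of continuous initial functions. Explicit criteria for nonanalytic delays, and for coupled networks whose delays have critical points from the start, remain open.
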